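\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\x{{\mathbf x}}
\def\z{{\mathbf z}}
\def\w{{\mathbf w}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\br{{\mathbf r}}
\def\D{{\mathbf D}}
\def\E{{\mathbf E}}
\def\W{{\mathbf W}}
\def\cI{{\mathcal I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Robust Generalization\\ for Supervised Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sulam, Muthukumar and Arora bounded the adversarially robust risk of a linear predictor acting on
Lasso features, provided that the learned dictionary has a positive encoder gap on the data. Their
proof shows that sparsity survives a perturbation of the dictionary, and uses held-out samples to
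show that the gap survives on unseen inputs. We give a short, self-contained proof that needs
neither fact. One monotonicity inequality gives the stability of the encoder, and a cover chosen
according to the population risk confines the use of stability to the training points. We obtain
a stronger bound under a weaker condition on the gap, and recover the original theorem with its
constants. That theorem tacitly assumes a lower bound on the radius of the class of linear
predictors. We make this assumption explicit and show that it cannot simply be dropped.
\end{abstract}

\section{Introduction}

A classifier that is accurate on clean data can often be misled by a very small change to its
input \citep{szegedy}. It is therefore natural to ask when a model that resists such changes on its
training set will also resist them on new data. The question is hardest when the features are
learned, because one must then understand how they react to the adversary and to the parameters
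at the same time.

Supervised sparse coding \citep{mairal} is a model with learned features for which there is an
answer. It encodes an input by solving a Lasso problem with a dictionary of $p$ atoms in
$\mathbb R^d$, and applies a linear predictor to the code. The main result of
\citet[Theorem 4.1]{sma} bounds its robust generalization gap on $m$ samples by
$\tilde{\mathcal O}(\sqrt{(d+1)p/m})$. The bound applies whenever the \emph{encoder gap} on the
sample, which measures how far the unused atoms are from becoming active, is large enough.

Two obstacles account for the length of their proof. The Lasso objective is not strongly convex,
so a chain of lemmas is used to show that a nearby dictionary still produces a sparse code. And the
gap is observed only on the sample, so half of the data is set aside to estimate it on the
population.

Our contribution is to remove both steps. First, the perturbed code need not be shown to be sparse.
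Any mass that it puts on unused atoms is penalized in proportion to the gap, and this penalty
absorbs the error that the mass creates. Second, the gap need not be controlled on unseen data. In
each cell of a cover of the parameter space we keep two hypotheses, with essentially the largest
and the smallest population risk. Population risks are then compared by definition, and only
empirical risks have to be compared by stability. As a result the dictionary may be trained on all
$m$ samples, which \citet{sma} left for future work. The only outside facts we use are the
optimality conditions of the Lasso, the volume bound for covering a ball, and Hoeffding's
inequality.

\section{Preliminaries and Background}
\label{sec:prelim}

We work in the setting of \citet{sma}. Inputs lie in the Euclidean unit ball of $\mathbb R^d$, and
$S=\{(\x_i,y_i)\}_{i=1}^m$ is an i.i.d.\ sample from a distribution $P$. A dictionary is a matrix
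$\D\in\mathbb R^{d\times p}$ whose columns $\D_i$ have unit norm. For $\lambda>0$, its encoder is
\[
\varphi_\D(\bu)\in\operatorname*{arg\,min}_{\z\in\mathbb R^p}\ \tfrac12\|\bu-\D\z\|_2^2+\lambda\|\z\|_1 .
\]
If the minimizer is not unique, any fixed rule may select it, as long as the losses below are
measurable. The class $\mathcal H$ consists of the functions
$f(\x)=\langle\w,\varphi_\D(\x)\rangle$ with $\|\w\|_2\le B$ and with $\D$ in the set
$\mathcal D$ defined below. We identify $f$ with the pair $(\D,\w)$. Dictionaries are compared in
the norm $\|\E\|_{1\to2}=\max_i\|\E_i\|_2$, which satisfies
$\|\E\z\|_2\le\|\E\|_{1\to2}\|\z\|_1$.

\paragraph{Adversarial Learning.}
The loss $\ell$ takes values in $[0,b]$ and is $L_\ell$-Lipschitz in its second argument, where
$b,L_\ell,B>0$. For an attack budget $\nu\ge0$, the robust loss is
\[
\tilde\ell_\nu(y,f(\x))=\sup_{\|\bv\|_2\le\nu}\ell(y,f(\x+\bv)).
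\]
We write $\tilde R_S(f)$ for its average over $S$ and $\tilde R(f)$ for its mean under $P$. As in
\citet[Appendix B.1]{sma}, we take $\lambda\le1+\nu$.\footnote{Nothing is lost. For larger
$\lambda$ every code vanishes, so all hypotheses have the same robust loss. Hoeffding's inequality
then bounds the generalization gap by $b\sqrt{\log(2/\delta)/(2m)}$. This is smaller than the right
side of \eqref{eq:new} and, for $m\ge2$, than the second term of \eqref{eq:old}.}

\paragraph{Main Assumptions.}
Fix $1\le s<p$ and $0\le\eta_s^*<1$. The set $\mathcal D$ consists of the dictionaries whose
restricted isometry constant of order $s$, denoted $\eta_s$, is at most $\eta_s^*$. We use only the
lower inequality,
\begin{equation}\label{eq:rip}
\|\D\z\|_2\ \ge\ \sqrt{1-\eta_s}\,\|\z\|_2\ \ge\ \kappa\|\z\|_2
\quad\text{if }\|\z\|_0\le s,\qquad\text{where }\kappa:=\sqrt{1-\eta_s^*}\in(0,1].
\end{equation}
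In particular $s\le d$. The encoder gap of $\D$ at $\bu$, introduced by \citet{mg}, is
\[
\tau_s(\bu)=\max_{|\cI|=p-s}\ \min_{i\in\cI}\
\bigl(\lambda-|\langle\D_i,\bu-\D\varphi_\D(\bu)\rangle|\bigr).
\]
The gap of a hypothesis on the sample is $\tau_s^*=\min_{i\le m}\tau_s(\x_i)$, computed with its own
dictionary on the clean inputs. Clearly $\tau_s^*\le\lambda$.

\section{Prior Work}

The closest work is that of \citet{sma}, and we know of no other proof of their theorem. They adapt
the non-adversarial analysis of \citet{mg}. In both papers the stability of the encoder is reached
in five stages: stability of the optimal value, of the norm of the reconstruction, and of the
reconstruction itself, then preservation of sparsity, and finally an estimate for a quadratic
program restricted to $s$ atoms. The dictionary may move by an amount quadratic in the gap.
\citet{kumagai} gives a version in the norm $\|\cdot\|_{1\to2}$, also with a quadratic radius. The
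extended version of \citet{mg} obtains a linear radius under stronger assumptions, including a
lower bound on the nonzero coefficients. To deal with unseen inputs, \citet{mg} symmetrize with a
ghost sample, while \citet{sma} split the data. Later, \citet{ms} proved robust generalization
bounds for predictors that are sparse local Lipschitz in their parameters, and applied them to
neural networks. For the Lasso, a property of this kind is what the stability analysis must supply.

Our ingredients have well-known antecedents. The monotonicity of the $\ell_1$ subdifferential
underlies the quadratic programming steps of \citet{mg} and \citet{sma}; we keep a nonnegative
remainder in it. Bounding the mass outside a support by the slack of a dual vector, and the rest by
restricted injectivity, is the method of \citet{ghs} for convergence rates of $\ell_1$
regularization; see \citet{vpf} for a survey. We apply it to a change of dictionary. The
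nonexpansiveness of the Lasso fit and residual appears in \citet{tt}. Covers in the norm
$\|\cdot\|_{1\to2}$ are standard in dictionary learning \citep{gribonval}. Finally, our two
representatives per cell are a variant of the classical bracketing argument
\citep[Section 2.4]{vdvw}, except that they bracket only the expectation of the loss.

\section{Generalization bound for robust risk}
\label{sec:gen}

The scale of our cover is the one used by \citet{sma}:
\[
\epsilon:=\frac{\lambda(1-\eta_s^*)}{m}=\frac{\lambda\kappa^2}{m}.
\]

\begin{theorem}\label{thm:main}
Let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal H$ whose gap on the
sample satisfies $\tau_s^*\ge\nu+5\kappa(1+\nu)^2\sqrt s/m$ obeys
\begin{equation}\label{eq:new}
\bigl|\tilde R_S(f)-\tilde R(f)\bigr|\le
b\sqrt{\frac{(d+1)p\log(1+4/\epsilon)+\log(2/\delta)}{2m}}
+2\,\frac{(1+\nu)^2L_\ell B\sqrt s}{m}.
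\end{equation}
\end{theorem}

A comparison of constants gives the original statement.

\begin{corollary}[Theorem 4.1 of \citealp{sma}]\label{cor:sma}
Let $B\ge\min\{\epsilon/3,\,(2\epsilon)^{(d+1)/2}\}$ and
$K_\lambda=\bigl(2\bigl(1+\frac{1+\nu}{2\lambda}\bigr)+\frac{5(1+\nu)}{\sqrt\lambda}\bigr)^2$.
With probability at least $1-\delta$, every $f\in\mathcal H$ with $\tau_s^*>2\nu$ and
$m>\frac{\lambda(1-\eta_s)}{(\tau_s^*-2\nu)^2}K_\lambda$ obeys
\begin{multline}\label{eq:old}
\bigl|\tilde R_S(f)-\tilde R(f)\bigr|\le
\frac{b}{\sqrt m}\left((d+1)p\log\frac{3m}{2\lambda(1-\eta_s^*)}+p\log B+\log\frac4\delta\right)^{1/2}\\
+b\sqrt{\frac{2\log(m/2)+2\log(2/\delta)}{m}}+12\,\frac{(1+\nu)^2L_\ell B\sqrt s}{m}.
\end{multline}
\end{corollary}

The lower bound on $B$ is not printed in \citet{sma}, but their proof needs it. It covers the ball
of radius $B$ with at most $(3B/\epsilon)^p$ points, which is possible only if $B\ge\epsilon/3$.
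Some restriction is unavoidable: for tiny $B$ the term $p\log B$ cancels the dimension term, and
\eqref{eq:old} becomes false (Appendix~\ref{app:smallB}). The restriction is very mild, since the
condition on $m$ forces $\epsilon<1/64$. Theorem~\ref{thm:main} has no term $p\log B$ and holds for
every $B>0$.

Theorem~\ref{thm:main} is stronger in other ways too. The gap has to exceed $\nu$ instead of
$2\nu$. The required sample size grows with the inverse of the excess instead of its inverse
square. The second term of \eqref{eq:old}, which paid for estimating the gap on the population, is
gone.

The proof, in Appendix~\ref{app:gen}, uses the following stability property at the training points
only.

\begin{lemma}[Parameter adversarial stability]\label{lem:stab}
Let $\epsilon>0$ be arbitrary, let $\D,\D'\in\mathcal D$ satisfy $\|\D-\D'\|_{1\to2}\le\epsilon$,
and put
\[
A=\frac{5(1+\nu)^2\sqrt s}{4\lambda\kappa}\,\epsilon .
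\]
If $\|\x\|_2\le1$ and the gap of $\D$ satisfies $\tau_s(\x)\ge\nu+4A$, then
\[
\|\varphi_\D(\x+\bv)-\varphi_{\D'}(\x+\bv)\|_2\le A/\kappa\qquad\text{for all }\|\bv\|_2\le\nu.
\]
\end{lemma}

Nothing is assumed about the gap of $\D'$. This is what allows us to choose the representatives of
the cover by their risk alone. The lemma is proved in Appendix~\ref{app:stab}.

\section{Robustness Certificate}

The same tools give the second result of \citet[Theorem 5.1]{sma}. Consider the multiclass scores
$\langle\W_j,\varphi_\D(\x)\rangle$, $j=1,\dots,K$. Let $c_\W=\max_{i\ne j}\|\W_i-\W_j\|_2$, and let
$\rho_\x=\min_{j\ne y}\langle\W_y-\W_j,\varphi_\D(\x)\rangle$ be the margin of the label $y$.

\begin{theorem}\label{thm:cert}
If $\rho_\x>0$ and $\|\bv\|_2<\min\{\tau_s(\x),\ \rho_\x\sqrt{1-\eta_s}/c_\W\}$, then $y$ is the
unique label with the highest score at $\x+\bv$.
\end{theorem}

The original certificate has $\tau_s(\x)/2$ in place of $\tau_s(\x)$. The proof, in
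Appendix~\ref{app:cert}, also covers equality in the margin constraint, where $y$ still has the
highest score but may be tied.

\section{Conclusion}

Robust generalization for supervised sparse coding follows from one inequality for the Lasso and
one union bound. The probabilistic half of the argument is not specific to sparse coding. It
applies to any bounded loss on a totally bounded parameter set, provided the loss at the training
points is stable near the learned parameters. It may therefore be useful for other representations
whose stability can be checked only on data.

\appendix

\section{Robust Generalization Bound}
\label{app:gen}

We use two standard facts. For every $r>0$, the unit ball of $\mathbb R^k$ can be covered by at most
$(1+2/r)^k$ balls of radius $r$ \citep[Corollary 4.2.13]{vershynin}. The average of $m$ i.i.d.\
variables in $[0,b]$ exceeds its mean by more than $t$ with probability at most $e^{-2mt^2/b^2}$,
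and the same bound holds for the lower tail \citep{hoeffding}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the right side of \eqref{eq:new} as $t+2\beta$, where $\beta=(1+\nu)^2L_\ell B\sqrt s/m$.
Cover the range of each atom, and that of $\w/B$, by balls of radius $\epsilon/2$. This covers
$\mathcal H$ by at most $N=(1+4/\epsilon)^{(d+1)p}$ nonempty cells $C\subseteq\mathcal H$, in each of
which $\|\D-\D'\|_{1\to2}\le\epsilon$ and $\|\w-\w'\|_2\le\epsilon B$. Since $\tilde R$ is bounded,
we can fix $f_C^-,f_C^+\in C$ such that
\begin{equation}\label{eq:pop}
\tilde R(f_C^-)-\beta/2\ \le\ \tilde R(f)\ \le\ \tilde R(f_C^+)+\beta/2\qquad\text{for all }f\in C.
\end{equation}
These hypotheses depend on $P$ but not on $S$. So, with probability at least
$1-2Ne^{-2mt^2/b^2}=1-\delta$,
\begin{equation}\label{eq:hoef}
\tilde R_S(f_C^-)\le\tilde R(f_C^-)+t\quad\text{and}\quad
\tilde R(f_C^+)\le\tilde R_S(f_C^+)+t\qquad\text{for all }C.
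\end{equation}

Now let $f=(\D,\w)\in C$ satisfy the gap condition. In the notation of Lemma~\ref{lem:stab} we have
$A=5\kappa(1+\nu)^2\sqrt s/(4m)$, so this condition reads $\tau_s^*\ge\nu+4A$. Take any
$f'=(\D',\w')\in C$ and any $\bu=\x_i+\bv$ with $\|\bv\|_2\le\nu$. By Lemma~\ref{lem:stab} and
Lemma~\ref{lem:lasso}(a) below,
\begin{align*}
|f(\bu)-f'(\bu)|
&\le B\|\varphi_\D(\bu)-\varphi_{\D'}(\bu)\|_2+\epsilon B\|\varphi_{\D'}(\bu)\|_2\\
&\le\frac{B(1+\nu)^2(5\sqrt s+\kappa^2)}{4m}\ \le\ \frac{3\beta}{2L_\ell}.
\end{align*}
The estimate is uniform in $i$ and $\bv$, and hence $|\tilde R_S(f)-\tilde R_S(f')|\le3\beta/2$.
Taking $f'=f_C^\pm$ and using \eqref{eq:pop} and \eqref{eq:hoef}, we conclude that
\begin{align*}
\tilde R(f)&\le\tilde R(f_C^+)+\beta/2\le\tilde R_S(f_C^+)+t+\beta/2\le\tilde R_S(f)+t+2\beta,\\
\tilde R(f)&\ge\tilde R(f_C^-)-\beta/2\ge\tilde R_S(f_C^-)-t-\beta/2\ge\tilde R_S(f)-t-2\beta.\qedhere
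\end{align*}
\end{proof}

\subsection{Parameter adversarial stability}
\label{app:stab}

For a dictionary $\D$ and a vector $\bu$, write $\z=\varphi_\D(\bu)$, $\br=\bu-\D\z$ and
$\g=\D^T\br$. The optimality conditions of the Lasso are
\begin{equation}\label{eq:kkt}
|g_i|\le\lambda\quad\text{and}\quad g_iz_i=\lambda|z_i|\qquad\text{for all }i.
\end{equation}
In particular $z_i=0$ whenever $|g_i|<\lambda$. Let $\z',\br',\g'$ be the same objects for a second
pair $(\D',\bu')$, and put $\h=\z'-\z$.

\begin{lemma}\label{lem:lasso}
With this notation:
\begin{enumerate}
\item[(a)] $\|\br\|_2\le\|\bu\|_2$ and $\|\z\|_1\le\|\bu\|_2^2/(4\lambda)$.
\item[(b)] $\langle\g'-\g,\h\rangle\ge\sum_i(\lambda-|g_i|)\,|z_i'|\ge0$.
\item[(c)] If $\D'=\D$, then $\|\D\h\|_2$ and $\|\g'-\g\|_\infty$ are at most $\|\bu'-\bu\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:kkt},
$0\le\lambda\|\z\|_1=\langle\br,\bu-\br\rangle\le\|\br\|_2(\|\bu\|_2-\|\br\|_2)\le\|\bu\|_2^2/4$.

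(b) By \eqref{eq:kkt},
$(g_i'-g_i)h_i=(\lambda|z_i'|-g_iz_i')+(\lambda|z_i|-g_i'z_i)\ge(\lambda-|g_i|)|z_i'|$.

(c) The vectors $\br'-\br$ and $\D\h$ add up to $\bu'-\bu$, and their inner product is nonnegative
by (b). Hence each has norm at most $\|\bu'-\bu\|_2$. Finally, $|g_i'-g_i|\le\|\br'-\br\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Take $\bu=\bu'=\x+\bv$. Lemma~\ref{lem:lasso}(c), applied to $\D$ at the inputs $\x$ and $\bu$, gives
$\tau_s(\bu)\ge\tau_s(\x)-\nu\ge4A$. So there is a set $\cI$ of $p-s$ indices on which
$\lambda-|g_i|\ge4A$ and $z_i=0$. Let $\h_\cI$ be $\h$ with the entries outside $\cI$ set to zero,
and put
\[
a=\|\D\h\|_2,\qquad c=\|\h_\cI\|_1=\sum_{i\in\cI}|z_i'|.
\]
The vector $\h-\h_\cI$ is $s$-sparse and $\|\D\h_\cI\|_2\le c$, so \eqref{eq:rip} gives
$\kappa\|\h-\h_\cI\|_2\le a+c$. Therefore
\begin{equation}\label{eq:norms}
\|\h\|_2\le(a+2c)/\kappa\qquad\text{and}\qquad\|\h\|_1\le\sqrt s\,(a+2c)/\kappa .
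\end{equation}
It remains to show that $a+2c\le A$. With $\E=\D'-\D$ we have $\br'-\br=-\D\h-\E\z'$ and
$\g'-\g=\E^T\br'+\D^T(\br'-\br)$. Lemma~\ref{lem:lasso}(b) thus gives
\[
4Ac\ \le\ \langle\g'-\g,\h\rangle\ =\ \langle\br',\E\h\rangle-\langle\E\z',\D\h\rangle-a^2 .
\]
Bounding $\br'$ and $\z'$ by Lemma~\ref{lem:lasso}(a), and then using \eqref{eq:norms} and
$\lambda\le1+\nu$, we get
\[
a^2+4Ac\ \le\ \epsilon(1+\nu)\|\h\|_1+\frac{\epsilon(1+\nu)^2}{4\lambda}\,a
\ \le\ \tfrac45A(a+2c)+\tfrac15Aa\ \le\ A(a+2c).
\]
Since $a^2\ge2Aa-A^2$, the left side is at least $2A(a+2c)-A^2$. Hence $a+2c\le A$.
\end{proof}

\subsection{Recovering the original constants}

\begin{proof}[Proof of Corollary~\ref{cor:sma}]
Work on the event of Theorem~\ref{thm:main}, let $f$ satisfy the hypotheses, and put
$\gamma=\tau_s^*-2\nu$. From $\tau_s^*\le\lambda\le1+\nu$ we get $0<\gamma\le1-\nu$, so $\nu<1$.
Since $\eta_s\le\eta_s^*$, the condition on $m$ gives $\gamma^2>\epsilon K_\lambda$. Now
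$\sqrt{K_\lambda}=2+\frac{1+\nu}{\lambda}+\frac{5(1+\nu)}{\sqrt\lambda}$ is at least $8$ and also at
least its last term. Hence
\[
\epsilon<1/64\qquad\text{and}\qquad\gamma>5\kappa(1+\nu)/\sqrt m .
\]
If $m\ge4s$, then $(1+\nu)\sqrt s\le\sqrt m$, and $f$ meets the gap condition of
Theorem~\ref{thm:main}. If $m<4s$, then $(d+1)p\ge(s+1)^2>m$ and $\log(1+4/\epsilon)>2$, so the right
side of \eqref{eq:new} exceeds $b$. In both cases \eqref{eq:new} holds.

The first term of \eqref{eq:new} is $b\sqrt{(\log N+\log(2/\delta))/(2m)}$. So \eqref{eq:old}
follows once we check that
\begin{equation}\label{eq:compare}
N^{1/p}\le B^2\bigl(3/(2\epsilon)\bigr)^{2(d+1)} .
\end{equation}
As $1+4/\epsilon\le2\epsilon\,(3/(2\epsilon))^2$, this holds whenever $B\ge(2\epsilon)^{(d+1)/2}$.
For $d\ge3$ that includes all $B\ge\epsilon/3$, because $4\epsilon^2<\epsilon/3$.

There remains the case $d\le2$ and $B\ge\epsilon/3$. For $d=2$, the right side of \eqref{eq:compare}
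is at least $81/(64\epsilon^4)>81/\epsilon^3>(1+4/\epsilon)^3$. For $d=1$ each atom is $\pm1$, so the
proof of Theorem~\ref{thm:main} runs with $N=(2+8/\epsilon)^p$, and $\log N>2m$ still holds if
$m<4s=4$. The right side of \eqref{eq:compare} is then at least
$9/(16\epsilon^2)>36/\epsilon>2+8/\epsilon$.
\end{proof}

\section{Robustness Certificate}
\label{app:cert}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Use the notation of Appendix~\ref{app:stab} with $\D'=\D$, $\bu=\x$ and $\bu'=\x+\bv$, and let $\cI$
attain the maximum in $\tau_s(\x)$. By Lemma~\ref{lem:lasso}(c), for $i\in\cI$ both $|g_i|$ and
$|g_i'|$ are at most $\lambda-\tau_s(\x)+\|\bv\|_2<\lambda$. Both codes therefore vanish on $\cI$, so
$\h$ is $s$-sparse and $\sqrt{1-\eta_s}\,\|\h\|_2\le\|\D\h\|_2\le\|\bv\|_2$. As in \citet{sma}, the
Cauchy--Schwarz inequality now gives
$\rho_{\x+\bv}\ge\rho_\x-c_\W\|\bv\|_2/\sqrt{1-\eta_s}>0$.
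\end{proof}

\section{Necessity of a Lower Bound on the Radius}
\label{app:smallB}

This example is not used in the proofs. It shows that \eqref{eq:old} cannot hold for all $B>0$. Take
$\nu=0$, $s=1$, $\eta_s^*=0$, $\lambda=\delta=1/2$, $b=1$ and $p=d=m^2$, and set
\[
B=(3m)^{-(d+1)},\qquad L_\ell=\sqrt m/B,\qquad
\ell(y,t)=\min\bigl\{1,\max\{0,\tfrac12-L_\ell\,yt\}\bigr\}.
\]
Let $\x$ be uniform on the standard basis of $\mathbb R^d$, and let $y$ be an independent uniform
sign. Since $\ell(1,t)+\ell(-1,t)=1$, every hypothesis has population risk $1/2$.

Let $\D$ be the identity. Then $\varphi_\D(\x_i)=\x_i/2$ and $\tau_1^*=1/2$, so the condition on $m$
holds for $m\ge250$. With probability greater than $1/2$ the inputs $\x_i$ are distinct. In that case
$\w=(B/\sqrt m)\sum_iy_i\x_i$ has norm $B$ and empirical risk $0$, and the generalization gap is
$1/2$. But the right side of \eqref{eq:old} equals
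$\bigl(\sqrt{\log8}+\sqrt{2\log(2m)}+12\bigr)/\sqrt m$, which tends to $0$.

\end{document}
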